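# Recall Guarantees for k-Means Indexes in Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverted files and k-means trees search for nearest neighbors by clustering the data and scanning a few clusters. They are widely deployed, but their recall has lacked a guarantee on general data, because the k-means objective does not refer to neighbors. We give such guarantees. They hold for every k-means solution that cannot be improved by moving one center, and for a relaxation of this condition that can be reached in polynomial time.

For any $n$ points in $\mathbb R^d$, all but a fraction $O(d^2(mk/n)^{1/d})$ of the points share a cluster with all of their $m$ nearest neighbors. For fixed $d$, no balanced partition achieves a better worst-case rate. Similar bounds hold for fresh queries from an arbitrary density and for data of low intrinsic dimension.

In high dimension, suppose that the query is a randomly perturbed data point and that the data separation is $\kappa$ times the length of the perturbation. Then best-first search in a 2-means tree finds that point with probability $0.99$ after scanning $n^{O(1/\kappa)}$ leaves.

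## 1 Introduction

A common way to index a set of vectors is to run k-means and store each cluster as a list. A query is compared with the centers, and only the most promising lists are scanned. The flat version of this scheme is the inverted file [13, 23], and the recursive version is the k-means tree [11, 18].

It is not clear why this should work. The search succeeds when cluster boundaries rarely separate neighbors, whereas k-means minimizes distances to centers. Hashing and random projection trees protect neighbors by placing their boundaries at random. A k-means boundary is determined by the data, and it could conceivably pass through many close pairs. Bruch's monograph [5] points to the missing analysis of clustering-based retrieval as an open problem. We study it in the following form:

> *Does optimizing the k-means objective keep nearest neighbors together, even when the data have no cluster structure?*

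### 1.1 Our Contributions

We show that it does. We call a solution *stable* if no move of a single center lowers its cost appreciably. Global optima are stable, and a stable solution can be computed in polynomial time.

- **Margins (Theorem 1).** On every dataset, the number of points near a boundary of a stable solution grows at most linearly with the distance to that boundary.
- **One probe (Theorem 2).** In $\mathbb R^d$, only a fraction $O(d^2(mk/n)^{1/d})$ of the points have one of their $m$ nearest neighbors in another list. For data of intrinsic dimension $d_0$, the exponent is $1/(d_0+1)$ up to a logarithmic factor, whatever the ambient dimension.
- **High dimension (Theorem 3).** A k-means tree with constant branching answers perturbed queries by scanning $n^{O(1/\kappa)}$ leaves, where $\kappa$ is the ratio of the data separation to the query distance.

Some condition beyond convergence of Lloyd's algorithm is necessary. A strict local minimum of the objective can separate half of the points from their nearest neighbors (Proposition 2).

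### 1.2 Related Work

One line of work designs partitions in order to keep neighbors together. Miller, Teng, Thurston and Vavasis [17] show that $m$-nearest-neighbor graphs in fixed dimension have balanced sphere separators of size $O(m^{1/d}n^{1-1/d})$. Theorem 2 gives k-means cells the boundary size that recursive use of these separators achieves. Dasgupta and Sinha [9] bound the failure probability of randomized partition trees, with explicit rates for doubling measures. Dong et al. [10] and Khanna, Padaki and Waingarten [16] learn partitions specifically for search.

A second line analyzes methods already in use, such as PCA trees in a semi-random model [1] and graph indexes in the worst case [12]. For 2-means trees, Verma, Kpotufe and Dasgupta [26] bound the average cell diameter. Ram and Gray [22] bound the search error of a tree in terms of its quantization performance and its margins, which enter as hypotheses. Vecchiato and Bruch [25] propose neighborhood stability as a measure of how searchable a dataset is. We know of no earlier recall bound for k-means partitions of arbitrary data.

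Our starting inequality comes from the study of clustering landscapes. Pollard [20] showed that the Hessian of the population k-means objective contains integrals over the cell boundaries. Qian, Zhang and Chen [21] and Chen, Song, Xi and Zhang [8] use second-order optimality to bound the mass shared by two cells of a fitted mixture. Lemma 2 is a finite-difference version of their test that needs no density. Telgarsky and Vattani [24] observed that Hartigan's method leaves a thin empty region around each boundary. Our recall bounds need control at all widths.

### 1.3 Organization

Section 2 defines the indexes and the stability condition, and Section 3 states the margin bounds. Section 4 contains the recall guarantees, and Section 5 discusses their limits. The proofs are in Sections 6–8 and the Appendix.

## 2 Problem Setup

### 2.1 Notation

Let $X\subset\mathbb R^d$ consist of $n$ distinct points, with $d\ge2$ and $n>k\ge2$. Let $\Delta$ be the ratio of the largest to the smallest distance in $X$. We write $|\cdot|$ for the Euclidean norm and $u_+=\max(u,0)$. The letter $C$ denotes an absolute constant whose value may change between occurrences.

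A *codebook* is a tuple $\mathbf c=(c_1,\dots,c_k)$ of centers. Its cost is
$$G=G(\mathbf c)=\sum_{x\in X}\rho(x)^2,\qquad \rho(x)=\min_i|x-c_i|.$$
Let $V_i$ be the closed Voronoi cell of $c_i$. The *list* $X_i$ holds the points assigned to $c_i$, with ties broken by index. It has size $n_i$ and mean $\bar x_i$. Put $\delta_{ij}=|c_i-c_j|$ and $\delta_{\min}=\min_{i\ne j}\delta_{ij}$.

The signed distance from $x$ to the bisector of two distinct centers is
$$h_{ij}(x)=\frac{|x-c_j|^2-|x-c_i|^2}{2\delta_{ij}}.$$
The *margin* of $x\in V_i$ is $h(x)=\min_{j\ne i}h_{ij}(x)$, its distance to the boundary of $V_i$. We also use
$$g_i(x)=\Big|\,|x-c_i|^2-\min_{j\ne i}|x-c_j|^2\Big|,$$
which is the cost of moving $x$ into or out of list $i$.

### 2.2 Stable Codebooks

Fix a four-wise independent family $Z$ of $O(d^2)$ sign vectors in $\{\pm1\}^d$, closed under negation [2]. For uniform $\zeta\in Z$, the variable $\langle y,\zeta\rangle$ has second moment $|y|^2$ and fourth moment at most $3|y|^4$. Hölder's inequality therefore gives
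$$\mathbb E|\langle y,\zeta\rangle|\ge |y|/2. \tag{1}$$

A line is *admissible* if it passes through a center $c_l$ with direction $c_j-c_l$, $\bar x_l-c_l$, $x-c_l$ for some $x\in X$, or $\zeta\in Z$. An *admissible move* replaces any one center by any point of any admissible line.

**Definition 1.** A codebook is *stable* if no admissible move lowers its cost below $(1-\varepsilon)G$, where $\varepsilon=d^{-1}(20n)^{-4}$.

Every global optimum is stable. So is every local optimum of single-swap search (cf. [15]) in which the new center may be placed anywhere.

**Proposition 1.** Let $G^*$ be the optimal cost. From any codebook $\mathbf c^0$, a stable codebook of no greater cost is reached after at most $\varepsilon^{-1}\ln(G(\mathbf c^0)/G^*)$ moves. Each move can be found in polynomial time on a real RAM.

*Proof.* There are polynomially many admissible lines. When one center moves along a line, the cost is piecewise quadratic with at most $2n$ breakpoints, so it can be minimized exactly. We accept a move whenever it multiplies the cost by less than $1-\varepsilon$. ∎

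Farthest-first initialization has $G(\mathbf c^0)\le 2nG^*$, so $O(dn^4\log n)$ moves suffice from there.

### 2.3 Inverted Files and k-Means Trees

An inverted file with one probe scans the list of the center nearest to the query. We call $x\in X$ *$m$-exposed* if the open ball $B(x,h(x))$ contains at most $m$ points of $X$. If $x$ is not $m$-exposed, then its $m$ nearest other points all lie in its own list, and one probe retrieves them.

A *k-means tree* with leaf size $n_0\ge k$ holds $X$ at its root. A node with more than $n_0$ points is split into the $k$ lists of a codebook that is stable for those points.

## 3 Preliminary Analysis

Throughout this section the codebook is stable. The proofs are in Section 6.

### 3.1 Optimality Conditions

The first condition compares the benefit of adding a center with the cost of removing one. Define
$$\operatorname{gain}(z)=\sum_{x\in X}\big(\rho(x)^2-|x-z|^2\big)_+.$$

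**Lemma 1 (Relocation).** For all $i\ne j$ and all $z$ on an admissible line,
$$\operatorname{gain}(z)\le3n_i\delta_{ij}^2.$$
Moreover, all lists are nonempty, the centers are distinct, and
$$\sqrt{\varepsilon G}\le\frac{\delta_{\min}}{200\,n\sqrt d}.\tag{2}$$

The second condition compares two opposite displacements of one center.

**Lemma 2 (Second difference).** If $c_i\pm v$ lie on an admissible line and $|v|^2\ge\varepsilon G$, then
$$\sum_{x\in X}\Big(2|\langle x-c_i,v\rangle|-|v|^2-g_i(x)\Big)_+\le4n_i|v|^2.$$

A displacement has a quadratic cost, while every point near a boundary offers a linear saving by changing lists. So there cannot be many such points.

### 3.2 Properties of Stable Codebooks

**Theorem 1 (Margins).** Let $i\ne j$ and $\mu_{ij}=\min(n_i,n_j)$.

1. *(One face.)* For $0<t\le1/24$,
$$\#\{x\in X_i\cup X_j:\ |h_{ij}(x)|\le t\delta_{ij}\}\le64\,t\,\mu_{ij}.$$
2. *(All faces of a cell.)* For $r>0$, let $S_i(r)$ be the set of $x\in X$ with $g_i(x)\le r|x-c_i|$ and $|x-c_i|\ge9dr$. Then
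$$\sum_{x\in S_i(r)}|x-c_i|\le36\,d\,r\,n_i.$$
3. *(Separation of centers.)* For every list $X_l$ and every $R>0$,
$$R^2\cdot\#\{x\in X_l:\rho(x)\ge R\}\le24\,d\,\mu_{ij}\delta_{ij}^2.$$

Claim 2 counts points on both sides of the boundary of $V_i$, but its bound involves only $n_i$. We may therefore charge a face to either of its two cells.

**Corollary 1 (Depth).** Every k-means tree has depth $D=O(d\log n\log(n\Delta))$.

## 4 Main Results: Recall of k-Means Indexes

### 4.1 Main Theorem Statement

We say that $X$ has *intrinsic dimension $d_0\ge1$ with constant $A$* if the following holds for every ball of radius $R$ and every $0<u\le1$. The points of $X$ in the ball can be split into at most $Au^{-d_0}$ sets of diameter at most $uR$.

**Theorem 2 (Main theorem).** Let the codebook be stable, and let $1\le m\le n/k$.

1. The fraction of $m$-exposed points is at most
$$C\,d^2\Big(\frac{mk}{n}\Big)^{1/d}.$$
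2. If $X$ has intrinsic dimension $d_0$ with constant $A$, this fraction is at most
$$C_{A,d_0}\;t\ln(e/t),\qquad t=\Big(\frac{mk}{n}\Big)^{1/(d_0+1)},$$
where $C_{A,d_0}$ depends only on $A$ and $d_0$.

Claim 1 makes no assumption on $X$, and neither bound depends on $\Delta$.

### 4.2 Implications and Discussions of Theorem 2

Theorem 2 uses the data points as queries. It extends to new queries with no assumption on smoothness, tails or doubling.

**Corollary 2 (Fresh queries).** Let $X$ be an i.i.d. sample from any distribution $P$ on $\mathbb R^d$ that has a density. With probability at least $1-1/n$, the following holds for every stable codebook. One probe retrieves all $m$ nearest neighbors of a query $q\sim P$, except with probability at most
$$Cd^2\Big(\frac{(m+\ln n)k}{n}\Big)^{1/d}.$$

The lists of a flat index can be very unequal. For example, $k-1$ distant outliers leave all other points in one list. A tree bounds the scanning cost at the price of a depth factor.

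**Corollary 3 (Bounded leaves).** Consider a k-means tree of depth $D$ and leaf size $n_0\ge mk$. All but a fraction $Cd^2D\,(mk/n_0)^{1/d}$ of the points share a leaf with their $m$ nearest neighbors.

*Proof.* If $x$ is first separated from one of these neighbors at node $v$, then $x$ is $m$-exposed among the $n_v>n_0$ points of $v$. Apply Theorem 2 at each internal node, and use $\sum_vn_v\le nD$. ∎

#### 4.2.1 Quantitative Remarks on Theorem 2

For fixed $d$, the rate in Claim 1 is the best available to any balanced partition, even one computed directly from the neighbor graph. Also, stability cannot be replaced by local optimality in the usual sense.

**Proposition 2.**

1. Let $k\ge4$ and $m\ge2d+1$. There are arbitrarily large sets $X\subset\mathbb R^d$ with the following property. Every partition into parts of size at most $2n/k$ separates a fraction at least $\frac1{16d}(mk/n)^{1/d}$ of the points from one of their $m$ nearest neighbors.
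2. There are arbitrarily large planar sets on which a strict local minimum of the 2-means objective separates half of the points from their nearest neighbors.

#### 4.2.2 Proof Ideas for Theorem 2

First suppose that all cells have diameter about $1$ and hold $n/k$ points. By Theorem 1, about $dt\,n/k$ points of a cell at most have margin below $t$. An exposed point with a larger margin is the center of a nearly empty ball that touches the boundary. The boundary has dimension $d-1$, so there are at most about $mt^{1-d}$ such points. The two counts balance near $t=(mk/n)^{1/d}$.

In general a cell can have faces at many length scales, and adding up the scales would spoil the rate. We charge each face to the side that has fewer centers nearby, and we lower the threshold $t$ as that number grows. We then group the faces into Lipschitz hypersurfaces, of which few have a small threshold.

### 4.3 Sublinear Search in High Dimension

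Theorem 2 is informative when the dimension is small compared with $\log(n/k)$. In higher dimension we use a tree and scan several leaves.

Fix a scale $\sigma>0$ and a query $q$. Give the root score $1$. Give child $i$ of a node the score of that node multiplied by
$$\prod_{j\ne i}\frac1{1+e^{-h_{ij}(q)/\sigma}}.\tag{3}$$
*Best-first search* always opens the available node with the highest score. Opening an internal node makes its children available, and opening a leaf scans it. This is the stack algorithm of sequential decoding [14] with the score (3).

**Theorem 3.** Suppose that every open ball of radius $R$ contains at most $m$ points of $X$. Fix a k-means tree with leaf size $2km$. Let $x$ be uniform in $X$, and let $q=x+\xi$, where
$$\mathbb E\big[e^{\langle\xi,u\rangle/\sigma}\mid x\big]\le e\quad\text{for every unit vector }u.\tag{4}$$
Assume that $\kappa=R/(\sigma\sqrt d)\ge1$, and let $0<\eta<1$. With probability at least $1-\eta$, best-first search finds $x$ after opening at most $n^\alpha$ leaves and $Dn^\alpha$ internal nodes, where
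$$\alpha=\frac{Ck}{\eta\,\kappa\ln k}.$$

Condition (4) holds for $\xi\sim N(0,\sigma^2I_d)$. In that case $\kappa$ is the ratio of $R$ to the root mean square query distance. The condition also holds for adversarial perturbations with $|\xi|\le\sigma$, which are shorter by a factor $\sqrt d$.

**Corollary 4 (Every target).** There is a forest of $O(\log n)$ k-means trees, storing at most $2n$ points in total, for which Theorem 3 holds for every fixed $x\in X$. The search cost grows by a factor $O(\log n)$.

For constant $k$ and $\eta$, the exponent $O(1/\kappa)$ has the same order as that of Panigrahy's near-linear-space hashing scheme [19]. Like his analysis, ours bounds the uncertainty about the location of the target. The best hashing methods reach exponent $O(1/\kappa^2)$ and handle worst-case directions [3], so Theorem 3 does not improve on them as a data structure. It shows that k-means splits support sublinear search without any randomness in the index.

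## 5 Discussion

Optimality under single-center moves forces k-means boundaries to avoid the data. This yields recall guarantees with no assumption of cluster structure.

Three limitations remain. First, the theorems do not cover every output of Lloyd's algorithm, and Proposition 2 shows that they cannot. Our bound on the time needed to reach stability is a large polynomial, and it would be useful to know whether a few random displacements per center suffice. Second, we have not determined the best dependence on $d$ in Theorem 2, or whether the exponent in its second claim is optimal. Third, we do not know whether Theorem 3 holds with exponent $O(1/\kappa^2)$.

## 6 Deferred Proofs from Section 3

### 6.1 Proofs of Lemma 1 and Lemma 2

*Proof of Lemma 1.* Let $w=c_j-c_i$ and $T=\sum_{x\in X_i}\langle x-c_i,w\rangle$. Moving $c_i$ to $c_i-w$ while keeping the lists changes the cost by $n_i\delta_{ij}^2+2T$. By stability, this is at least $-\varepsilon G$. Hence reassigning all of $X_i$ to $c_j$ increases the cost by
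$$n_i\delta_{ij}^2-2T\le2n_i\delta_{ij}^2+\varepsilon G.$$
After this reassignment, each point $x$ pays at least $\rho(x)^2$. Placing the freed center at $z$ therefore saves at least $\operatorname{gain}(z)$. Stability gives
$$\operatorname{gain}(z)\le2n_i\delta_{ij}^2+2\varepsilon G.$$

A data point $z$ that maximizes $\rho$ has $\operatorname{gain}(z)\ge G/n>0$. Since $2\varepsilon\le1/(4n)$, we obtain
$$n_i\delta_{ij}^2\ge G/(4n)\ge2\varepsilon G.$$
This proves the bound on the gain, and it shows that $n_i\ge1$ and $\delta_{ij}>0$. It also gives $G\le4n^2\delta_{\min}^2$, which implies (2). ∎

*Proof of Lemma 2.* Fix $x$, and write
$$a=|x-c_i|^2,\qquad f=\min_{j\ne i}|x-c_j|^2,\qquad s=|v|^2,\qquad u=2|\langle x-c_i,v\rangle|.$$
The costs of $x$ after the two moves add up to $\min(a+s+u,f)+\min(a+s-u,f)$.

- If $x\in X_i$, then $f=a+g_i(x)$, and the sum is at most $2a+2s-(u+s-g_i(x))_+$.
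- If $x\notin X_i$, then $f=a-g_i(x)$, and the sum is at most $2f-(u-s-g_i(x))_+$.

Summing over $x$ and using stability, we get
$$2(1-\varepsilon)G\le2G+2n_is-\sum_x\big(u-s-g_i(x)\big)_+.$$
The lemma follows because $\varepsilon G\le s\le n_is$. ∎

### 6.2 Proof of Theorem 1

*Claim 1.* Assume $n_i\le n_j$, and write $\delta=\delta_{ij}$. Every counted point satisfies
$$g_i(x)\le2t\delta^2,\qquad\langle x-c_i,c_j-c_i\rangle\ge(\tfrac12-t)\delta^2.$$
Suppose that $t\ge1/(128n)$. By (2), Lemma 2 applies with $v=4t(c_j-c_i)$. Each counted point contributes at least
$$(4t-8t^2-16t^2-2t)\delta^2\ge t\delta^2,$$
and the right side is $64t^2\delta^2n_i$. This proves the bound. At $t=1/(128n)$ the bound is below $1$, so the count is zero for all smaller $t$.

*Claim 2.* Let $r_0=\delta_{\min}/(200nd)$, and suppose first that $r\ge r_0$. By (2), Lemma 2 applies with $v=3r\zeta$. Average over $\zeta\in Z$. By (1), each $x\in S_i(r)$ contributes at least
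$$3r|x-c_i|-9r^2d-r|x-c_i|\ge r|x-c_i|.$$
The right side is $36r^2dn_i$, which proves the bound.

Now let $r<r_0$ and suppose that $x\in S_i(r)$. Since $g_i(x)\le|x-c_i|^2$, another center lies within $2|x-c_i|$ of $x$. Thus $|x-c_i|\ge\delta_{\min}/3\ge9dr_0$, and so $x\in S_i(r_0)$. This contradicts the bound for $r_0$, because $36dr_0n_i<\delta_{\min}/3$. Hence $S_i(r)$ is empty.

*Claim 3.* Take $z=c_l+\theta\zeta$ with $\theta=R/(2d)$. By the symmetry of $Z$ and (1), each counted point contributes to $\mathbb E\operatorname{gain}(z)$ at least
$$\mathbb E\big(2\theta\langle x-c_l,\zeta\rangle-\theta^2d\big)_+\ge\tfrac12(\theta R-\theta^2d)=\frac{R^2}{8d}.$$
Lemma 1 bounds every such gain by $3\mu_{ij}\delta_{ij}^2$. ∎

### 6.3 Proof of Corollary 1

Let $W$ be the sum of squared distances of the points of a node to their mean. Let $W_l$ be the same quantity for child $l$. Fix $i\ne j$ and put $\Gamma=\mu_{ij}\delta_{ij}^2$.

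By Claim 3 of Theorem 1, the $s$-th largest value of $\rho^2$ in list $l$ is at most $24d\Gamma/s$. Hence $W_l\le24d\Gamma(1+\ln n)$.

Moving $c_i$ to $\bar x_i$ is admissible, so $n_i|c_i-\bar x_i|^2\le\varepsilon G$, and likewise for $j$. By (2), $|\bar x_i-\bar x_j|\ge\delta_{ij}/2$. The variance decomposition gives
$$W\ge W_l+\frac{n_in_j}{n_i+n_j}|\bar x_i-\bar x_j|^2\ge W_l+\frac\Gamma8\ge W_l\Big(1+\frac1{192\,d(1+\ln n)}\Big).$$
The value of $W$ at the root is at most $2n\Delta^2$ times its value at any internal node. The depth bound follows. ∎

## 7 Proof of Theorem 2 (the Main Theorem)

We repeatedly use one consequence of the definition of exposure:

> (E) If a subset of $X$ contains an $m$-exposed point $x$ and has diameter less than $h(x)$, then it has at most $m$ points.

### 7.1 Classifying the Exposed Points

Let $t_0=K(mk/n)^{1/d}$, where $K$ is an absolute constant chosen in Section 7.3. We may assume that $t_0\le1/(288d)$, since otherwise Claim 1 is trivial. For $\ell\in2^{\mathbb Z}$, define
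$$w_i(\ell)=\#\{j:|c_j-c_i|\le\ell/8\}.$$

We attach the following data to each exposed point $x\in X_a$.

- Choose $b\ne a$ with $h_{ab}(x)=h(x)$. Let $p$ be the projection of $x$ onto the bisector of $c_a$ and $c_b$. Then $p\in V_a\cap V_b$.
- Let $\ell\in2^{\mathbb Z}$ satisfy $\ell\le\delta_{ab}<2\ell$.
- *Charge* $x$ to the pair $(i,\ell)$, where $i\in\{a,b\}$ minimizes $w_i(\ell)$. Put $w(x)=w_i(\ell)$ and $t(x)=t_0\,w(x)^{-1/d}$.
- Let $\varrho=|x-c_b|$, so that $\varrho\ge\max(\ell/2,h(x))$. Let $j\ge0$ be the integer with $2^{j-1}\ell\le\varrho<2^j\ell$.

We call $x$ *shallow* if $h(x)\le t(x)\,\varrho\sqrt{\varrho/\ell}$, and *deep* otherwise.

For each $\ell$, fix a maximal $\ell/8$-separated subset of the centers. Let $\hat a$ and $\hat b$ be members of this subset within $\ell/8$ of $c_a$ and $c_b$. We call the triple $(\ell,\hat a,\hat b)$ the *sheet* of $x$. Sheets play the role of well-separated pairs [6].

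### 7.2 Three Preparatory Propositions

**Proposition 3.** There are at most $Cd^2t_0n$ shallow points.

*Proof.* Fix $(i,\ell)$ and $j$, and write $t=t_0w_i(\ell)^{-1/d}$. A shallow point with these data satisfies
$$g_i(x)\le\varrho^2-|x-c_a|^2=2\delta_{ab}h(x)\le4t\varrho\sqrt{\varrho\ell}\le\tfrac34\varrho^2.$$
Hence $|x-c_i|\ge\varrho/2\ge2^{j-2}\ell$. It follows that $g_i(x)\le r|x-c_i|$ with $r=8t\,2^{j/2}\ell$. Since $t\le1/(288d)$, we also have $|x-c_i|\ge9dr$. Thus $x\in S_i(r)$.

By Claim 2 of Theorem 1, there are at most $1152\,dt\,2^{-j/2}n_i$ such points. Summing over $j$, at most $4000\,dt_0n_i\,w_i(\ell)^{-1/d}$ shallow points are charged to $(i,\ell)$.

Suppose that some point is charged to $(i,\ell)$. The balls of radius $\ell/8$ around its centers $c_a$ and $c_b$ are disjoint. Each contains at least $w_i(\ell)$ centers, and both lie within $4\ell$ of $c_i$. Hence $w_i(32\ell)\ge2w_i(\ell)$.

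So along the increasing sequence of scales charged to $i$, the value $w_i$ at least doubles every five terms. The sum over these scales satisfies
$$\sum_\ell w_i(\ell)^{-1/d}\le\frac5{1-2^{-1/d}}\le10d.$$
Summing over $i$ completes the proof. ∎

**Proposition 4.** Let $t>0$. Each sheet has at most $C^dm\,t^{1-d}$ deep points with $t(x)\ge t$.

*Proof.* We first show that the points $p$ of one sheet lie on a Lipschitz graph. The argument is the standard one for singular sets of convex functions [28].

If $y\in V_e$ and $y'\in V_f$, adding the two defining inequalities gives $\langle y-y',c_e-c_f\rangle\ge0$. Take two points of the sheet, with data $(a,b,p)$ and $(a',b',p')$. Then
$$\langle p-p',c_a-c_{b'}\rangle\ge0,\qquad\langle p-p',c_{a'}-c_b\rangle\le0.$$
Both $c_a-c_{b'}$ and $c_{a'}-c_b$ lie within $\ell/4$ of $u=\hat a-\hat b$, and $|u|\ge3\ell/4$. Therefore
$$|\langle p-p',u\rangle|\le\tfrac13|u|\,|p-p'|.$$
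So the projection of $p-p'$ onto $u^\perp$ has length at least $\frac23|p-p'|$.

Now fix $j$ and an integer $s\ge0$. Put $\tau=2^{j-s}\ell$, and consider the points of the sheet with this $j$ and with $\tau/2<h(x)\le\tau$. They satisfy
$$|p-\hat b|\le\varrho+\ell/8\le2^{s+1}\tau.$$
The projections of their points $p$ onto $u^\perp$ can thus be covered by $(5\cdot2^s)^{d-1}$ balls of radius $\tau$. The data points belonging to one such ball form a set of diameter at most $5\tau$. This set splits into $C^d$ parts of diameter at most $\tau/2$. By (E), the class $(j,s)$ has at most $C^dm\,2^{s(d-1)}$ points.

Every deep point lies in some class, because $0<h(x)\le\varrho$. If it has $t(x)\ge t$, then $2^{j-s}>t\,2^{3(j-1)/2}$, so $2^s<3\cdot2^{-j/2}/t$. Since $d\ge2$, the sums over $s$ and $j$ are geometric, and their total is at most $C^dm\,t^{1-d}$. ∎

**Proposition 5.** For an integer $1\le M\le k$, at most $C^dk/M$ sheets contain a point with $w(x)\ge M$.

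*Proof.* We use a density net, as in [7]. For each center $c$, let $s(c)$ be the radius of the smallest closed ball around $c$ that contains at least $M$ centers. Scan the centers in increasing order of $s$. Keep a center if its ball is disjoint from the balls of those already kept. The kept set $N$ has size at most $k/M$, and every center $c$ lies within $2s(c)$ of $N$.

Order $N$ by farthest-first traversal. Let $\lambda(y)$ be the distance from $y$ to its predecessors, with $\lambda=\infty$ for the first point. For any $r>0$, every point of $N$ lies within $r$ of a point $y\in N$ with $\lambda(y)>r$.

If $w(x)\ge M$, then $s(c_a),s(c_b)\le\ell/8$. So there are $y,y'\in N$ with $\lambda(y),\lambda(y')>\ell/8$ that lie within $3\ell/8$ of $c_a$ and $c_b$, respectively. They are distinct, and $|y-y'|<3\ell$. The later of the two therefore has $\ell/8<\lambda<3\ell$. It also lies within $3\ell$ of both $\hat a$ and $\hat b$.

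Assign the sheet to this point. A given point of $N$ is compatible with at most five values of $\ell$. For each of them, a volume bound leaves at most $C^d$ pairs $(\hat a,\hat b)$. ∎

### 7.3 Completing the Proof of Claim 1

Group the deep points by the power of two $M\ge1$ with $M\le w(x)<2M$. In such a group, $t(x)\ge t_0(2M)^{-1/d}$. By Propositions 4 and 5, for an absolute constant $C_1$ the number of deep points is at most
$$\sum_MC_1^d\,\frac kM\,m\,t_0^{1-d}(2M)^{1-1/d}\le4d\,C_1^d\,mk\,t_0^{1-d}=4d\,(C_1/K)^d\,t_0n.$$
The constant $C_1$ does not depend on $K$. Choose $K=C_1$, and add the bound of Proposition 3. ∎

### 7.4 Proof of Claim 2

Here the constants in $O(\cdot)$ depend only on $A$ and $d_0$. We have $t\ge1/n$, and we may assume that $t\le1/100$.

Let $\gamma=\max_{z\in X}\operatorname{gain}(z)\ge G/n$. Fix $i$, and put $\ell_i=\sqrt{\gamma/(3n_i)}$. Lemma 1 gives $\delta_{ij}\ge\ell_i$ for all $j\ne i$. Thus every $x\in X_i$ with $\rho(x)<\ell_i/4$ has $h(x)>\ell_i/4$. By (E), only $O(m)$ of these points are exposed.

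Divide the rest of $X_i$ into shells $R\le\rho(x)<2R$, where $R=2^s\ell_i/4$ for integers $s\ge0$. Split each shell into $O(1)$ pieces of diameter at most $R/4$, and choose a data point $z$ in each piece. We establish three bounds.

1. Every point of a piece contributes at least $R^2/2$ to $\operatorname{gain}(z)$. So the shell has $O(n_i\ell_i^2/R^2)$ points.

2. Suppose that $x$ lies in the piece and that $h(x)=h_{ib}(x)\le tR$. Then $\delta_{ib}\le2(\rho(x)+h(x))\le6R$, so $g_i(x)\le12tR^2$. Take
$$v=10tR\,\frac{z-c_i}{|z-c_i|}.$$
We have $|v|^2\ge G/n^4\ge\varepsilon G$, so Lemma 2 applies. The point $x$ contributes at least $(15t-100t^2-12t)R^2\ge2tR^2$. Hence the shell has $O(tn_i)$ points with $h(x)\le tR$.

3. The shell splits into $O(t^{-d_0})$ sets of diameter at most $tR$. By (E), it has $O(mt^{-d_0})$ exposed points with $h(x)>tR$.

By the first bound, the shells with $R\ge\ell_i/\sqrt t$ contain $O(tn_i)$ points in total. We apply the other two bounds to the remaining $O(\ln(e/t))$ shells. Summing over $i$ gives
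$$O\big((tn+mkt^{-d_0})\ln(e/t)\big)$$
exposed points. Since $mkt^{-d_0}=tn$, the claim follows. ∎

## 8 Proofs of Theorem 3 and Corollary 4

*Step 1: the score controls the search cost.* The factors (3) of the children of a node sum to at most $1$. To see this, let each pair of children play an independent game, which $i$ wins against $j$ with probability $(1+e^{-h_{ij}(q)/\sigma})^{-1}$. Then (3) is the probability that $i$ wins all of its games, and these events are disjoint.

Consequently, the scores of all leaves sum to at most $1$, and so do the scores at any one depth. Let $s$ be the score of the leaf that contains $x$. Until this leaf is opened, some node on its path is available and has score at least $s$. So every node opened up to that time has score at least $s$. There are at most $1/s$ such leaves and $D/s$ such internal nodes.

*Step 2: reduction to margins.* Define
$$L(x)=\sum_v\sum_{j\ne i}e^{-h_{ij}(x)/\sigma}.$$
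Here $v$ ranges over the internal nodes that contain $x$, and $i$ is the child of $v$ that contains $x$. Each $h_{ij}$ is affine with a unit gradient. By (4) and the inequality $\ln(1+y)\le y$,
$$\mathbb E[\ln(1/s)\mid x]\le e\,L(x).\tag{5}$$

*Step 3: one face.* Fix an internal node, and let $n_{\max}>2m$ be the size of its largest child. At least half of the points of that child are at distance at least $R$ from its center. Fix $i\ne j$, and write $\mu=\mu_{ij}$ and $\beta=\delta_{ij}/\sigma$. Claim 3 of Theorem 1 gives
$$\beta^2\ge\frac{\kappa^2n_{\max}}{48\mu}\ge\frac{\kappa^2}{48}.$$

Let $F(t)$ be the number of $x\in X_i\cup X_j$ with $|h_{ij}(x)|\le t\delta_{ij}$. Claim 1 of Theorem 1 gives $F(t)\le64t\mu$ for $t\le1/24$, and $F(t)\le2n_{\max}$ always. Therefore
$$\sum_{x\in X_i\cup X_j}e^{-|h_{ij}(x)|/\sigma}
=\int_0^\infty\beta e^{-\beta t}F(t)\,dt
\le\frac{64\mu}\beta+2n_{\max}e^{-\beta/24}
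\le\frac{C\mu}\kappa.$$
The last step uses $e^{-y}\le y^{-2}$, both lower bounds on $\beta^2$, and $\kappa\ge1$.

*Step 4: summing over the tree.* Order the children of a node with $n_v$ points so that $n_1\ge\dots\ge n_k$. Then $i\le n_v/n_i$. Concavity of the logarithm gives $i-1\le\frac{k-1}{\ln k}\ln i$. Hence
$$\sum_{i<j}\mu_{ij}=\sum_i(i-1)n_i\le\frac{k}{\ln k}\sum_in_i\ln\frac{n_v}{n_i}.$$
The logarithms telescope along the path of each data point to at most $\ln n$. Combining this with Step 3, we obtain
$$\frac1n\sum_{x\in X}L(x)\le\frac{Ck}{\kappa\ln k}\,\ln n.\tag{6}$$
By (5), (6) and Markov's inequality, $s\ge n^{-\alpha}$ with probability at least $1-\eta$. Step 1 now proves Theorem 3. ∎

*Proof of Corollary 4.* The values $L(x)$ can be computed when the tree is built. At most half of the points have $L(x)$ above twice the bound (6). Build a new tree on those points, and repeat. The hypothesis on balls passes to subsets.

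This produces at most $1+\log_2n$ trees with at most $2n$ points in total. Every $x$ has a tree in which $L(x)$ is at most twice the bound (6). Search the trees in turn, one node at a time, and apply (5) and Markov's inequality in that tree. ∎

## References

[1] A. Abdullah, A. Andoni, R. Kannan, R. Krauthgamer. Spectral approaches to nearest neighbor search. FOCS, 2014.

[2] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

[3] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA, 2017.

[4] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

[5] S. Bruch. *Foundations of Vector Retrieval*. Springer, 2024.

[6] P. Callahan, S. R. Kosaraju. A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. *J. ACM*, 1995.

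[7] T.-H. H. Chan, M. Dinitz, A. Gupta. Spanners with slack. ESA, 2006.

[8] Y. Chen, D. Song, X. Xi, Y. Zhang. Local minima structures in Gaussian mixture models. arXiv:2009.13040.

[9] S. Dasgupta, K. Sinha. Randomized partition trees for exact nearest neighbor search. COLT, 2013.

[10] Y. Dong, P. Indyk, I. Razenshteyn, T. Wagner. Learning space partitions for nearest neighbor search. ICLR, 2020.

[11] K. Fukunaga, P. Narendra. A branch and bound algorithm for computing k-nearest neighbors. *IEEE Trans. Computers*, 1975.

[12] P. Indyk, H. Xu. Worst-case performance of popular approximate nearest neighbor search implementations: guarantees and limitations. NeurIPS, 2023.

[13] H. Jégou, M. Douze, C. Schmid. Product quantization for nearest neighbor search. *IEEE TPAMI*, 2011.

[14] F. Jelinek. Fast sequential decoding algorithm using a stack. *IBM J. Res. Dev.*, 1969.

[15] T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman, A. Wu. A local search approximation algorithm for k-means clustering. *Comput. Geom.*, 2004.

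[16] S. Khanna, A. Padaki, E. Waingarten. Learning partition trees for nearest neighbor search. arXiv:2607.09909.

[17] G. Miller, S.-H. Teng, W. Thurston, S. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *J. ACM*, 1997.

[18] M. Muja, D. Lowe. Scalable nearest neighbor algorithms for high dimensional data. *IEEE TPAMI*, 2014.

[19] R. Panigrahy. Entropy based nearest neighbor search in high dimensions. SODA, 2006.

[20] D. Pollard. A central limit theorem for k-means clustering. *Ann. Probab.*, 1982.

[21] W. Qian, Y. Zhang, Y. Chen. Structures of spurious local minima in k-means. arXiv:2002.06694.

[22] P. Ram, A. Gray. Which space partitioning tree to use for search? NeurIPS, 2013.

[23] J. Sivic, A. Zisserman. Video Google: a text retrieval approach to object matching in videos. ICCV, 2003.

[24] M. Telgarsky, A. Vattani. Hartigan's method: k-means clustering without Voronoi. AISTATS, 2010.

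[25] T. Vecchiato, S. Bruch. Neighborhood stability as a measure of nearest neighbor searchability. arXiv:2602.16673.

[26] N. Verma, S. Kpotufe, S. Dasgupta. Which spatial partition trees are adaptive to intrinsic dimension? UAI, 2009.

[27] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

[28] L. Zajíček. On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Math. J.*, 1979.

## Appendix A. Deferred Proof of Corollary 2

Let $P_n$ be the empirical measure. We use two known results.

- *Relative deviations* [4, Theorem 5.1]. Suppose that a class of sets has at most $S$ traces on any $2n$ points. With probability at least $1-1/(2n)$, every set $E$ in the class satisfies $P(E)\le2P_n(E)+u$ and $P_n(E)\le2P(E)+u$, where $u=C\ln(nS)/n$.
- *Sign patterns* [27]. Any $N$ real polynomials of degree at most four in $r$ variables realize at most $(CN)^r$ sign patterns.

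Let $p=C_2(m+d\ln n)/n$ for a large absolute constant $C_2$, and let $m'=\lceil3np\rceil$. We may assume that $m'k\le n$, since otherwise the bound is trivial.

Closed balls have at most $(2n+1)^{d+1}$ traces on $2n$ points. So with probability at least $1-1/(2n)$, every closed ball of mass $p$ contains between $m$ and $m'$ sample points. We work on this event.

Let $s(q)$ be the smallest radius of a ball around $q$ with mass $p$. For a codebook with distinct centers, define
$$E_{\mathbf c}=\{q:h(q)\le s(q)\}.$$
If $q\notin E_{\mathbf c}$, then one probe retrieves its $m$ nearest neighbors. A sample point in $E_{\mathbf c}$ is $m'$-exposed. Hence Theorem 2 gives
$$P_n(E_{\mathbf c})\le Cd^2(m'k/n)^{1/d}$$
for every stable codebook.

For fixed $q$, membership in $E_{\mathbf c}$ is determined by the signs of the polynomials
$$|q-c_j|^2-|q-c_i|^2,\qquad\big(|q-c_j|^2-|q-c_i|^2\big)^2-4s(q)^2|c_i-c_j|^2$$
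in the $kd$ coordinates of $\mathbf c$. Thus the class $\{E_{\mathbf c}\}$ has at most $(Cnk^2)^{kd}$ traces on $2n$ points. With probability at least $1-1/(2n)$, all of its members satisfy
$$P(E_{\mathbf c})\le2P_n(E_{\mathbf c})+Ckd\ln n/n.$$
The last term is at most $Cm'k/n\le C(m'k/n)^{1/d}$. Finally, $m'\le Cd(m+\ln n)$ and $d^{1/d}\le2$. ∎

## Appendix B. Deferred Proof of Proposition 2

*Claim 1.* First consider a cubic grid in $\mathbb Z^d$ with $N\ge k$ vertices, partitioned into sets of size at most $2N/k$. By the Loomis–Whitney and AM–GM inequalities, a set $S$ meets at least $d|S|^{1-1/d}$ axis-parallel lines. A line that meets $r$ of the sets contains at least $r-1$ cut edges. There are $dN^{1-1/d}$ lines in total. So the number of cut edges is at least
$$d\sum_S|S|^{1-1/d}-dN^{1-1/d}\ge dN^{1-1/d}\big((k/2)^{1/d}-1\big)\ge\tfrac14N(k/N)^{1/d}.$$
Since degrees are at most $2d$, a fraction at least $\frac1{4d}(k/N)^{1/d}$ of the vertices are endpoints of cut edges.

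Form $X$ by replacing each vertex with a tiny cluster of $s=\lfloor m/(2d+1)\rfloor$ points, so that $n=sN$. The $m$ nearest neighbors of a point include the rest of its own cluster and all adjacent clusters.

A partition of $X$ induces a partition of the grid: undivided clusters keep their part, and each divided cluster becomes a singleton. These parts have size at most $2N/k$. Every point in a cluster at the end of a cut edge is separated from one of its $m$ nearest neighbors. The claim follows from $s\ge m/(4d+2)$ and $(4d+2)^{1/d}\le4$.

*Claim 2.* Fix $N\ge2$ and $0<\theta<1/(2N)$. Take the $4N$ points
$$(\pm\theta,\ j/N),\qquad(\pm(2-\theta),\ j/N),\qquad j=1,\dots,N.$$
The centers $\big(\pm1,\frac{N+1}{2N}\big)$ are the means of their lists, and no point lies on their bisector. They therefore form a strict local minimum. The nearest neighbor of each point $(\pm\theta,j/N)$ is its mirror image, which belongs to the other list. ∎
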